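# P₀-MAPPINGS, DIAGONAL DOMINANCE, AND THE INSTABILITY OF TÂTONNEMENT

Claude

*Autonomous unpublished manuscript*

We prove that a continuous mapping on a bounded box is a $P_0$-mapping if and only if it is a uniform limit of smooth mappings whose Jacobians are everywhere diagonally dominant, with weights depending on the point. The approximations are obtained from a mixed variational inequality with a separable piecewise linear function. We deduce that diagonal dominance of excess demand does not imply global stability of tâtonnement when there are four or more commodities. This answers a question of Arrow and Hahn, and the number four is sharp. Moreover, with $n+1\ge4$ commodities, every smooth orientation-preserving diffeomorphism of $\mathbb R^{n-1}$, restricted to a ball and followed by a sufficiently strong compression of one coordinate, is exactly a return map of tâtonnement in such an economy.

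## 1. Introduction

Monotonicity is a strong requirement in economic equilibrium problems, and it is often replaced by a matrix condition on the Jacobian at each point. Konnov and Volotskaya [14] followed this approach for the *mixed variational inequality* (MVI): find $x^*\in K$ such that

$$\langle G(x^*),x-x^*\rangle+f(x)-f(x^*)\ge0\quad\forall x\in K,\tag{1.1}$$

where $K$ is a box, $f$ is separable and convex, and $G$ is a $P_0$-mapping. In their Walrasian model, gross substitutability and Euler's identity make the diagonal of $\nabla G(p)$ weakly dominant, with the prices as weights. The $P_0$ property follows, and with it their uniqueness results. This gives three levels of generality: gross substitutability, diagonal dominance, and $P$-type conditions.

Once the equilibrium is unique, one wants to know whether price adjustment finds it. Under gross substitutability it does [1]. Under $P$-type conditions it need not, even locally [19]. The intermediate condition, diagonal dominance in the sense of McKenzie [16], gives uniqueness and local stability for all speeds of adjustment. Global stability is known for special choices of the weights, for instance constant ones. Arrow and Hahn [2, Chapter 12] left open whether it holds when the weights may depend arbitrarily on prices; see also [11, 13]. We know of no earlier answer. Scarf's examples [20] have a locally unstable equilibrium, and Debreu's theorem [6] does not say which dynamics are compatible with a condition on the Jacobian.

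The question is a restricted form of the Markus–Yamabe problem [15], in which the Jacobian is only assumed to be stable at each point. That problem has counterexamples with periodic orbits in dimension at least four [3, 4], and with unbounded orbits in dimension three [5]. The existence of a three-dimensional example with a periodic orbit is listed as open in [10].

In this paper, we show that the last two levels of generality have the same uniform closure. Every continuous $P_0$-mapping on a bounded box is a uniform limit of smooth mappings with diagonally dominant Jacobians (Theorem 4.1). These Jacobians can even be taken triangular, in an order of the coordinates that varies from point to point. The theorem also shows that continuous $P_0$-mappings can be smoothed within their class, although the class is not convex.

We then answer the question of Arrow and Hahn in the negative for four or more commodities (Theorem 5.2), and obtain the example asked for in [10]. Finally, we show that, in the same dimensions, diagonal dominance permits arbitrary smooth orientation-preserving return maps on a ball, up to compression of one coordinate (Theorem 5.4). In particular, four commodities suffice for chaotic price adjustment.

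In what follows, $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the Euclidean norm, $I_n$ is the identity, and $\mathbb R^n_>$ is the open positive orthant. *Smooth* means $C^\infty$. A *bounded box* is a product of compact intervals. For such a box $K$, we write $K^{(r)}=K+[-r,r]^n$.

## 2. Economic equilibrium model

*Model 2.1* (Walrasian price adjustment). There are $n+1$ commodities $0,1,\dots,n$. Commodity $0$ is the numéraire, and the other prices form a vector $p\in\mathbb R^n_>$. The excess demands for commodities $1,\dots,n$ are given by a smooth mapping $z:\mathbb R^n_>\to\mathbb R^n$. We set

$$z_0(p)=-\langle p,z(p)\rangle\tag{2.1}$$

and extend $(z_0,z)$ to all positive price vectors by homogeneity of degree zero. Then Walras' law holds. We call $z$ an *economy* if it satisfies the two usual further conditions:

(E1) the functions $z_0,\dots,z_n$ are bounded below;

(E2) $\max_{0\le i\le n}z_i(p)\to+\infty$ as $p$ leaves every compact subset of $\mathbb R^n_>$.

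By [6], on any prescribed compact set of positive prices, $(z_0,z)$ is the aggregate excess demand of $n+1$ consumers with continuous, monotone, strictly convex preferences.

An *equilibrium* is a zero of $z$, and *tâtonnement* is the process

$$\dot p=z(p).\tag{2.2}$$

The economy has *diagonal dominance* if, for every $p\in\mathbb R^n_>$, there is a vector $\nu(p)>0$ such that

$$-\frac{\partial z_i(p)}{\partial p_i}\,\nu_i(p)>\sum_{j\ne i}\left|\frac{\partial z_i(p)}{\partial p_j}\right|\nu_j(p),\qquad i=1,\dots,n.\tag{2.3}$$

Under strict gross substitutability, Euler's identity gives (2.3) with $\nu(p)=p$. The question is whether (2.3) alone forces every solution of (2.2) to converge.

## 3. Technical preliminaries

*Definition 3.1.* An $n\times n$ matrix $A=(a_{ij})$ is said to be

(a) a *$P$-matrix* if all its principal minors are positive;

(b) *diagonally dominant* if there is $\nu>0$ such that $a_{ii}\nu_i>\sum_{j\ne i}|a_{ij}|\nu_j$ for all $i$;

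(c) a *two-layer matrix* if its diagonal entries are positive and there is an index set $J$ such that every nonzero off-diagonal entry $a_{ij}$ has $i\in J$ and $j\notin J$.

**Lemma 3.2.** (i) *Diagonal dominance is preserved under multiplication on either side by a positive diagonal matrix.*

(ii) *A block triangular matrix with two diagonally dominant diagonal blocks is diagonally dominant. In particular, so is every two-layer matrix.*

(iii) *A diagonally dominant matrix is a $P$-matrix, and its eigenvalues have positive real parts.*

*Proof.* For (i), rescale the weights. For (ii), take weights for each diagonal block, and multiply those belonging to the columns of the off-diagonal block by a small positive number. For (iii), Gershgorin's theorem applied to $\operatorname{diag}(\nu)^{-1}A\operatorname{diag}(\nu)$ locates the eigenvalues, so $\det A>0$. The same argument applies to each principal submatrix. □

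*Definition 3.3* (see [17]). A mapping $G:U\to\mathbb R^n$ is a *$P$-mapping* (resp., a *$P_0$-mapping*) if, for all distinct $x,y\in U$, there is an index $i$ with $x_i\ne y_i$ such that $(x_i-y_i)(G_i(x)-G_i(y))$ is positive (resp., nonnegative).

Clearly, adding $\varepsilon I_n$ with $\varepsilon>0$ turns a $P_0$-mapping into a $P$-mapping. We need two known results.

**Proposition 3.4** (see [9, 17]). *A continuously differentiable mapping whose Jacobian is a $P$-matrix at every point of a box is a $P$-mapping on that box.*

**Proposition 3.5** (see [14, Proposition 3.1 and Corollary 4.3]). *Let $Q=\prod_iQ_i$ be a bounded box, let $H:Q\to\mathbb R^n$ be a continuous $P$-mapping, and let $f(\xi)=\sum_if_i(\xi_i)$ with convex $f_i:\mathbb R\to\mathbb R$. Then MVI (1.1) with data $H,f,Q$ has a unique solution. A point $\xi\in Q$ is this solution if and only if, for each $i$,*

$$\exists g_i\in\partial f_i(\xi_i):\quad(H_i(\xi)+g_i)(t-\xi_i)\ge0\quad\forall t\in Q_i.\tag{3.1}$$

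In [14] the box lies in the nonnegative orthant; a translation removes this restriction.

*Definition 3.6.* A smooth mapping $F:\mathbb R^n\to\mathbb R^n$ is *admissible* if $F-I_n$ is bounded and $\nabla F(x)$ is diagonally dominant for every $x$.

An admissible mapping has a zero by Brouwer's theorem. This zero is unique by Lemma 3.2 and Proposition 3.4.

## 4. General approximation and realization results

The longer proofs of this section are given in the appendix. We begin with the characterization of $P_0$-mappings.

**Theorem 4.1.** *Let $K$ be a bounded box and let $G:K\to\mathbb R^n$ be continuous. The following assertions are equivalent:*

(i) *$G$ is a $P_0$-mapping;*

(ii) *$G$ is a uniform limit on $K$ of smooth mappings whose Jacobians are $P$-matrices everywhere;*

(iii) *$G$ is a uniform limit on $K$ of admissible mappings;*

(iv) *$G$ is a uniform limit on $K$ of admissible mappings whose Jacobians are two-layer matrices everywhere.*

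The construction modifies the Yosida regularization, which is defined by $\xi=G(x-\eta\xi)$. This equation is an MVI in $\xi$ with the function $f(\xi)=\|\xi\|^2/2$. We replace $f$ by a separable piecewise linear interpolant. Each coordinate of the solution then lies either at a kink or inside a linear piece. In the latter case, a small change of the corresponding coordinate of $x$ has no effect on the other coordinates of $\xi$. The two cases produce the two layers.

The precise statement is as follows. Put $\Lambda_h=h(\mathbb Z+\frac12)$.

**Lemma 4.2.** *Let $K$ be a bounded box, let $G$ be a continuous $P$-mapping on $K^{(3)}$, and let $0<h\le1$. Then there are an admissible mapping $F$ and a number $\delta>0$ such that*

(a) *$\nabla F(x)$ is a two-layer matrix for every $x\in\mathbb R^n$;*

(b) *$|F-G|\le4h$ on $K$;*

(c) *$\nabla F(x)=\delta I_n$ whenever $x\in K$ and $\operatorname{dist}(G_i(x),\Lambda_h)>h^2$ for all $i$.*

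*Proof of Theorem 4.1.* The implications (iv)⇒(iii)⇒(ii) follow from Lemma 3.2.

Suppose that $F^k\to G$ as in (ii), and take distinct $x,y\in K$. By Proposition 3.4, some index $i$ satisfies $(x_i-y_i)(F^k_i(x)-F^k_i(y))>0$ for infinitely many $k$. Passing to the limit gives (i).

Suppose that (i) holds, and let $\pi_K$ be the projection onto $K$. We claim that $G\circ\pi_K$ is a $P_0$-mapping on $\mathbb R^n$. If $\pi_K(x)=\pi_K(y)$, any index with $x_i\ne y_i$ will do. Otherwise, the index that works for the two projections also works for $x$ and $y$, since $\pi_K$ acts on each coordinate by a nondecreasing function. Hence Lemma 4.2 applies to $G\circ\pi_K+hI_n$. Letting $h\to0$ gives (iv). □

We now turn to the system

$$\dot x=-F(x).\tag{4.1}$$

**Theorem 4.3.** *For every $n\ge3$, there is an admissible mapping $F$, with two-layer Jacobians everywhere, for which (4.1) has*

(i) *a compact forward invariant set $T$ that has nonempty interior and contains no zero of $F$;*

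(ii) *a periodic orbit in $T$, passing through a point near which $\nabla F$ is a constant diagonal matrix.*

*Assertion (i) holds, with the same $T$, for all smooth mappings that are uniformly close enough to $F$ on $T$.*

The eigenvalues of a two-layer matrix are its diagonal entries. We thus obtain the example asked for in [10].

**Corollary 4.4.** *There is a smooth vector field on $\mathbb R^3$ that has an equilibrium and a periodic orbit, and whose Jacobian has only negative real eigenvalues at every point.*

Let $B\subset\mathbb R^{n-1}$ be a closed ball. We say that $g:B\to\mathbb R^{n-1}$ is a *return map* of a flow if there are an injective affine map $\iota:\mathbb R^{n-1}\to\mathbb R^n$ and a disc $\Sigma$ in its image, transversal to the flow, with the following property: for each $v\in B$, the point $\iota(v)$ lies in $\Sigma$, and its trajectory first returns to $\Sigma$ at $\iota(g(v))$. Let $S_b$ be the matrix $\operatorname{diag}(1,\dots,1,b)$ of order $n-1$.

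**Theorem 4.5.** *Let $n\ge3$, let $\Psi$ be a smooth orientation-preserving diffeomorphism of $\mathbb R^{n-1}$, and let $B$ be a closed ball. There is $b_0>0$ such that, for each $b\in(0,b_0]$, the restriction of $S_b\circ\Psi$ to $B$ is a return map of (4.1) for some admissible $F$.*

The compression cannot be omitted. System (4.1) has negative divergence, so by Liouville's formula a return map has Jacobian determinant less than one at each fixed point.

## 5. Application to the Walrasian equilibrium model

We first convert admissible mappings into economies. Let $\mathbf 1=(1,\dots,1)$.

**Lemma 5.1.** *Let $F$ be admissible and let $X\subset\mathbb R^n$ be compact. There are $c>0$ and an economy $z$ with diagonal dominance such that*

$$z(c\mathbf 1+x)=-F(x)\quad\forall x\in X.\tag{5.1}$$

*This economy has a unique equilibrium, which is locally asymptotically stable. Every solution of (2.2) remains in a compact subset of $\mathbb R^n_>$ for $t\ge0$.*

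*Proof.* Choose $c>1+\max_{x\in X}(|x|+|F(x)|)$. Take smooth functions $\ell:(0,\infty)\to\mathbb R$ and $\psi:\mathbb R\to\mathbb R$ with positive derivatives such that

- $\ell(t)=t-c$ for $t\ge1$, and $\ell(t)=\log t$ near $0$;
- $\psi(t)=t$ for $t\ge-c$, and $\psi$ is bounded below.

Define

$$z_i(p)=\psi\bigl(-F_i(\ell(p_1),\dots,\ell(p_n))\bigr).\tag{5.2}$$

Then (5.1) holds, and Lemma 3.2(i) gives (2.3). The zeros of $z$ correspond to those of $F$, so there is exactly one. It is locally asymptotically stable by Lemma 3.2(iii).

Let $N=\sup_x|F(x)-x|$. Then

$$\psi(-\ell(p_i)-N)\le z_i(p)\le\psi(-\ell(p_i)+N).\tag{5.3}$$

Hence, uniformly in the other prices, $z_i\to+\infty$ as $p_i\to0$, and $z_i\le-1$ for large $p_i$. This confines each solution of (2.2) to a compact set. Since $t|\log t|\to0$ as $t\to0$, each product $p_iz_i(p)$ is bounded above. It follows from (2.1) that $z_0$ is bounded below and tends to $+\infty$ when some $p_i\to\infty$. This proves (E1) and (E2). □

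**Theorem 5.2.** *For every number of commodities $n+1\ge4$, there is an economy with diagonal dominance at all prices whose unique equilibrium is locally, but not globally, asymptotically stable. Process (2.2) has a periodic orbit, and all trajectories starting in a certain nonempty open set stay bounded away from the equilibrium.*

*Proof.* Apply Lemma 5.1 to the mapping of Theorem 4.3, with $X=T$. □

By the last assertion of Theorem 4.3, the failure of convergence survives all sufficiently small uniform perturbations of the excess demand. The number four cannot be lowered, as the classical planar argument shows (compare [18]).

**Proposition 5.3.** *In an economy with diagonal dominance and at most three commodities, every solution of (2.2) that remains in a compact subset of $\mathbb R^n_>$ converges to an equilibrium.*

*Proof.* The case $n=1$ is clear. Let $n=2$. The divergence of $z$ is negative on the convex set $\mathbb R^2_>$, so there are no periodic orbits. By the Poincaré–Bendixson theorem, the limit set of the solution contains an equilibrium. This equilibrium is asymptotically stable by Lemma 3.2(iii), so the solution converges to it. □

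**Theorem 5.4.** *Let $n\ge3$, let $\Psi$ be a smooth orientation-preserving diffeomorphism of $\mathbb R^{n-1}$, and let $B$ be a closed ball. For every sufficiently small $b>0$, the restriction of $S_b\circ\Psi$ to $B$ is a return map of tâtonnement in an economy with $n+1$ commodities, diagonal dominance at all prices, and a unique, locally asymptotically stable equilibrium.*

*Proof.* Apply Lemma 5.1 to the mapping of Theorem 4.5, with a compact set $X$ that contains $\Sigma$ and the returning arcs of trajectories. □

**Corollary 5.5.** (i) *There is a four-commodity economy with diagonal dominance for which a return map of tâtonnement has a hyperbolic invariant set conjugate to the full shift on two symbols.*

(ii) *Let $\Psi_0$ be a smooth orientation-preserving diffeomorphism of $\mathbb R^d$, $d\ge1$, that maps a closed ball $B_0$ into itself. There is an economy with diagonal dominance and $d+3$ commodities whose tâtonnement has a return map that acts as $\Psi_0$ on $B_0\times\{0\}$ and attracts $B_0\times[-1,1]$ to this set.*

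*Proof.* (i) Take $\Psi(v,w)=(10-v^2-w,\,v)$ and $b\le1$. Then $S_b\circ\Psi$ is linearly conjugate to the Hénon map $(v,w)\mapsto(a-v^2-bw,\,v)$ with $a=10$. By [7], the latter has a compact invariant set of the required type whenever $a>(5+2\sqrt5)(1+b)^2/4$, which holds here. On that set, $M=\max|v|$ satisfies $M^2\le10+2M$, so $M<5$. It therefore suffices to take for $B$ the Euclidean ball of radius $8$ about the origin.

(ii) Take $\Psi(v,w)=(\Psi_0(v),w)$, a ball $B\supset B_0\times[-1,1]$, and $b<1$. □

## 6. Concluding remarks

Diagonal dominance with variable weights has no consequences beyond the $P_0$ property that survive uniform limits on bounded boxes. Gross substitutability behaves differently, because its sign conditions pass to such limits. The proof uses the MVI theory of [14] as a tool for approximation. Both the separability and the nondifferentiability of $f$ are needed for this purpose.

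Triangularity in an order that depends on the point has been studied for Boolean networks, where it also forces a unique fixed point [21]. For smooth systems with negative diagonal, a fixed triangular order gives global stability of an equilibrium [15]. Theorem 4.3 shows that the order cannot be allowed to vary.

We note two limits of the results. First, any prescribed speeds in $\dot p_i=k_iz_i(p)$ can be accommodated by dividing (5.2) by $k_i$, but we do not claim that one economy fails for all speeds at once. Second, economies are specified by their excess demands. Diagonal dominance holds at all prices, whereas the representation by consumers quoted from [6] holds on an arbitrarily large compact set of prices.

## Appendix

*Proof of Lemma 4.2.*

*Step 1: an auxiliary MVI.* Choose a multiple $R$ of $h$ with $R>h+\max_{K^{(3)}}|G|$. Choose $\eta\in(0,1/R]$ such that

$$|G(x)-G(y)|\le h^2/2\quad\text{if }x,y\in K^{(3)},\ |x-y|\le\eta R.\tag{A.1}$$

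Let $f_0$ be the convex piecewise linear function that interpolates $t^2/2$ at the points of $h\mathbb Z$. Then

$$\partial f_0(t)\subseteq[t-h/2,\,t+h/2]\ \text{ for all }t,\qquad f_0'(t)\in\Lambda_h\ \text{ for }t\notin h\mathbb Z.\tag{A.2}$$

For $x\in K^{(2)}$, consider the MVI with the data

$$Q=[-R,R]^n,\qquad H(\xi)=-G(x-\eta\xi),\qquad f(\xi)=\sum_{i=1}^nf_0(\xi_i).\tag{A.3}$$

If $y=x-\eta\xi$ and $y'=x-\eta\xi'$, then

$$(\xi_i-\xi_i')(H_i(\xi)-H_i(\xi'))=\eta^{-1}(y_i-y_i')(G_i(y)-G_i(y')).$$

Thus $H$ is a $P$-mapping, and Proposition 3.5 gives a unique solution $\xi(x)$. The mapping $x\mapsto\xi(x)$ has a closed graph and takes values in a compact set, so it is continuous.

If $\xi_i(x)=R$, then (3.1) and (A.2) give $G_i(x-\eta\xi(x))\ge R-h/2$, contrary to the choice of $R$. Likewise, $\xi_i(x)\ne-R$. Therefore $\xi(x)$ is the only point $\xi\in Q$ with

$$G_i(x-\eta\xi)\in\partial f_0(\xi_i),\qquad i=1,\dots,n.\tag{A.4}$$

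From (A.1), (A.2), and (A.4), we obtain $|\xi(x)-G(x)|\le h$ and

$$\xi_i(x)\notin h\mathbb Z\ \Longrightarrow\ \operatorname{dist}(G_i(x),\Lambda_h)\le h^2/2.\tag{A.5}$$

Suppose that $x$ is interior to $K^{(2)}$ and $\xi_i(x)\notin h\mathbb Z$. Let $e_i$ be the $i$th unit vector. We claim that

$$\xi(x+te_i)=\xi(x)+(t/\eta)e_i\quad\text{for small }|t|.\tag{A.6}$$

Indeed, this simultaneous change of $x$ and $\xi$ leaves $x-\eta\xi$ unchanged. It also leaves every subdifferential in (A.4) unchanged, because $\xi_i$ stays inside one linear piece. Uniqueness gives (A.6).

*Step 2: the local structure.* Let $\varphi$ be a continuous nondecreasing function that equals $kh$ on $[kh-h/4,\,kh+h/4]$ for every integer $k$. Put $E_i(x)=\varphi(\xi_i(x))$. Since $|\varphi(t)-t|\le h$, we have $|E-G|\le2h$ on $K^{(2)}$.

Given $x^0\in K^{(1)}$, let $J=\{i\mid\xi_i(x^0)\notin h\mathbb Z\}$. By continuity, there is an open cube $U\subset K^{(2)}$ about $x^0$ on which $\xi_i\notin h\mathbb Z$ for $i\in J$, and $|\xi_j-\xi_j(x^0)|<h/4$ for $j\notin J$. By (A.6) and the choice of $\varphi$, the following properties hold on $U$:

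(L1) $E_j$ is constant for $j\notin J$;

(L2) for $i\in J$, the function $E_i$ is nondecreasing in $x_i$, and every $E_k$ with $k\ne i$ is independent of $x_i$.

*Step 3: smoothing.* By compactness, there is $\lambda\in(0,\eta R/2]$ such that every closed cube of radius $2\lambda$ centered in $K^{(1)}$ lies in one of the cubes $U$. Let $\tilde E$ be the convolution of $E$ with a smooth probability density supported in $[-\lambda,\lambda]^n$. It is smooth near $K^{(1)}$, and $|\tilde E-G|\le3h$ on $K$ by (A.1).

For a fixed set $J$, properties (L1) and (L2) are preserved by averaging translates. Hence they hold for $\tilde E$ near each $x\in K^{(1)}$, with the set $J$ of the corresponding cube $U$. Consequently, $\nabla\tilde E(x)$ has a nonnegative diagonal, and its nonzero off-diagonal entries lie in rows from $J$ and in columns outside $J$.

Suppose that $x$ satisfies the hypothesis of (c). By (A.1) and (A.5), $\xi$ takes values in $(h\mathbb Z)^n$ throughout the cube of radius $2\lambda$ about $x$. Being continuous, it is constant there. Thus $\nabla\tilde E(x)=0$.

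*Step 4: extension.* Choose a smooth mapping $\pi:\mathbb R^n\to K^{(1)}$ that acts on each coordinate by a nondecreasing function and is the identity near $K$. Choose $\delta\in(0,1)$ with $\delta|x|\le h$ on $K$. Let $\omega$ be a smooth function with $\omega'>0$ such that $\omega(t)=\delta t$ for $|t|\le1+\max_K|x|$, and $\omega(t)=t$ for large $|t|$. Set

$$F_i(x)=\tilde E_i(\pi(x))+\omega(x_i).\tag{A.7}$$

Then $F-I_n$ is bounded and

$$\nabla F(x)=\nabla\tilde E(\pi(x))\operatorname{diag}(\pi_i'(x_i))+\operatorname{diag}(\omega'(x_i))$$

is a two-layer matrix. So $F$ is admissible and satisfies (a). Assertions (b) and (c) follow from Step 3. □

*Proof of Theorem 4.3.* It suffices to treat $n=3$. For larger $n$, append the components $F_i(x)=x_i$ and replace $T$ by $T\times[-1,1]^{n-3}$.

Let $x^\perp$ be the orthogonal projection of $x$ onto the plane $x_1+x_2+x_3=0$. Put $r=\|x^\perp\|$ and $s=x_1+x_2+x_3$, and define

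$$G(x)=Ax-\mu(1-r^2)x^\perp,\qquad A=\begin{pmatrix}1&0&2\\2&1&0\\0&2&1\end{pmatrix}.\tag{A.8}$$

The proper principal minors of $A$ equal $1$, and $\det A=9$. Let $K=[-3,3]^3$, and fix $\mu>0$ so small that $\nabla G$ is a $P$-matrix on $K^{(3)}$. By Proposition 3.4, $G$ is a $P$-mapping there.

The matrix $A$ multiplies $\mathbf 1$ by $3$. On the plane $s=0$, it is $\sqrt3$ times a rotation through a right angle. With a suitably oriented polar angle $\theta$, the system $\dot x=-G(x)$ therefore reads

$$\dot r=\mu r(1-r^2),\qquad\dot s=-3s,\qquad\dot\theta=\sqrt3.\tag{A.9}$$

The solid torus $T=\{1/2\le r\le2,\ |s|\le1\}$ lies in the interior of $K$. The field $-G$ points strictly inwards on each of its four faces, and $\dot\theta>0$ on $T$. Both properties hold for every smooth field uniformly close to $-G$ on $T$. For such a field, $T$ is forward invariant and contains no zero. Moreover, the first return defines a continuous map of the rectangle $T\cap\{\theta=0\}$ into itself, and Brouwer's theorem gives a periodic orbit.

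Apply Lemma 4.2 with $h=h_k\to0$, obtaining mappings $F^k$. For large $k$, they satisfy (i) and the last assertion of the theorem, and (4.1) has a periodic solution $\gamma^k$ in $T$. It remains to find the point required in (ii).

Along a subsequence, $\gamma^k$ converges locally uniformly to a solution $\gamma$ of (A.9) that stays in $T$ for all real $t$. The derivatives also converge, by the differential equations. By (A.9), such a solution must have $r=1$ and $s=0$. Set $w^k(t)=G(\gamma^k(t))$. Locally uniformly,

$$\dot w^k\to\frac{d}{dt}A\gamma=-A^2\gamma=3\gamma.$$

Choose a compact time interval of length $l>0$ on which no coordinate of $\gamma$ vanishes. There are constants $c_1,c_2>0$ such that $c_1\le|\dot w_i^k|\le c_2$ on this interval, for all $i$ and all large $k$. Thus $w_i^k$ is monotone there and comes within $h_k^2$ of at most $c_2l/h_k+2$ points of $\Lambda_{h_k}$. It spends time at most $2h_k^2/c_1$ within this distance of each of them. The total time, over all three coordinates, is $O(h_k)$, which is less than $l$ for large $k$.

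Hence some point of $\gamma^k$ satisfies the hypothesis of Lemma 4.2(c). This hypothesis defines an open subset of the interior of $K$, so $\nabla F^k$ is a constant multiple of $I_3$ near that point. □

For the proof of Theorem 4.5, put $m=n-1$. We call a smooth diffeomorphism of $\mathbb R^m$ *elementary* if it changes only one coordinate, replacing $u_i$ by a function $q(u)$ with $0<\partial q/\partial u_i\le1$. Transvections are elementary and generate $SL_m(\mathbb R)$. Also, $S_b$ is elementary for $0<b\le1$. Therefore every linear map with determinant in $(0,1]$ is a composition of elementary maps.

The plan of linearizing a return map and then inserting a product of simple maps is familiar in smooth dynamics; see [8, 22]. The point here is to preserve diagonal dominance throughout.

**Lemma A.1.** *Let $\Psi$ and $B$ be as in Theorem 4.5. There is $\beta_0>0$ such that, for every linear map $M$ with $0<\det M\le\beta_0$, the mapping $M\circ\Psi$ agrees on $B$ with a composition of elementary maps.*

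*Proof.* By the disc theorem and isotopy extension [12, Chapter 8], an orientation-preserving embedding of a closed ball in $\mathbb R^m$ extends to the end of a compactly supported smooth isotopy starting at the identity. Subdividing this isotopy, we write $\Psi|_B$ as a composition of compactly supported diffeomorphisms $\kappa$ that are $C^1$-close to the identity.

For each such $\kappa$, the mappings

$$\kappa^{(j)}(u)=(\kappa_1(u),\dots,\kappa_j(u),u_{j+1},\dots,u_m),\qquad j=0,\dots,m,$$

are also diffeomorphisms close to the identity, and $\kappa^{(j)}\circ(\kappa^{(j-1)})^{-1}$ changes only the $j$th coordinate. Hence $\Psi=\Psi_N\circ\dots\circ\Psi_1$ on $B$, where each $\Psi_j$ changes a single coordinate $i_j$ and its derivative in that coordinate lies in $(0,2]$.

Let $D_0=I_m$, and obtain $D_j$ from $D_{j-1}$ by halving its diagonal entry in position $i_j$. Then each $D_j\circ\Psi_j\circ D_{j-1}^{-1}$ is elementary, and their composition equals $D_N\circ\Psi$ on $B$. The remaining linear factor $MD_N^{-1}$ has determinant $2^N\det M$. So we may take $\beta_0=2^{-N}$. □

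*Proof of Theorem 4.5.*

*Step 1: permitted perturbations.* Take $F$ and the periodic solution $\gamma$ from Theorem 4.3, with $\nabla F=\operatorname{diag}(d_1,\dots,d_n)$ near $\gamma(0)$. Renumber the coordinates so that $\dot\gamma_n(0)\ne0$, and put $d=\min_id_i>0$. Near $\gamma(0)$, introduce coordinates $(t,u)\in\mathbb R\times\mathbb R^m$ by

$$x_i=\gamma_i(t)+e^{-d_it}u_i\quad(i\le m),\qquad x_n=\gamma_n(t).\tag{A.10}$$

In these coordinates, (4.1) becomes $\dot t=1$, $\dot u=0$. Choose a cylinder $Z=[0,2\tau]\times\{\|u\|\le\rho\}$ in this chart that meets the orbit of $\gamma$ only where $u=0$. Its base $\Sigma=\{t=0,\ \|u\|\le\rho\}$ is a flat disc, on which $u$ is an affine coordinate.

Let $W(t,u)\in\mathbb R^m$ be smooth and supported in the interior of $Z$. Define

$$F_i^W=F_i-e^{-d_it}W_i(t,u)\quad(i\le m),\qquad F_n^W=F_n.\tag{A.11}$$

The system in $Z$ becomes $\dot t=1$, $\dot u=W(t,u)$. In $Z$, the last row of $\nabla F^W$ is $(0,\dots,0,d_n)$. Since $t$ depends only on $x_n$, the leading $m\times m$ block is

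$$C\bigl(\operatorname{diag}(d_1,\dots,d_m)-\nabla_uW\bigr)C^{-1},\qquad C=\operatorname{diag}(e^{-d_it}).$$

By Lemma 3.2, $F^W$ is admissible provided that, for each $t$, one of the following conditions holds for all $u$:

(W1) $\sum_j|\partial W_i/\partial u_j|<d$ for every $i$;

(W2) all components of $W(t,\cdot)$ except one, say $W_i$, vanish identically, and $\partial W_i/\partial u_i<d$.

Let $\Pi$ be the first return map to $\Sigma$ of the unperturbed system, defined near $u=0$, and let $L=\nabla\Pi(0)$. By Liouville's formula, $\det L>0$. A perturbed trajectory that leaves $Z$ at $(2\tau,u')$, with $u'$ small, follows the unperturbed flow until it returns to $\Sigma$ at $\Pi(u')$.

*Step 2: making the return map linear.* Near the origin, $\kappa=\Pi^{-1}\circ L$ satisfies $\kappa(u)=u+O(\|u\|^2)$. Let $\alpha(t)$ pass smoothly from $0$ to $1$ within a compact subinterval of $(\tau,2\tau)$. Put

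$$\kappa_t=I_m+\alpha(t)(\kappa-I_m),\qquad V(t,\cdot)=(\partial_t\kappa_t)\circ\kappa_t^{-1}.$$

Then $V=O(\|u\|^2)$ and $\nabla_uV=O(\|u\|)$. Fix a smooth function $\chi:\mathbb R^m\to[0,1]$ that is supported in the open unit ball and equals $1$ near the origin. The field $W^1(t,u)=\chi(u/\rho_1)V(t,u)$ has $\nabla_uW^1=O(\rho_1)$, so it satisfies (W1) for small $\rho_1<\rho$. Near the origin, its flow from time $\tau$ to time $2\tau$ equals $\kappa$.

*Step 3: inserting the prescribed map.* Set $b_0=\beta_0\det L$ and let $0<b\le b_0$. By Lemma A.1, the mapping $g=L^{-1}S_b\circ\Psi$ agrees on $B$ with a composition of elementary maps.

An elementary map that replaces $u_i$ by $q(u)$ is joined to the identity by the diffeomorphisms that replace $u_i$ by $(1-\sigma)u_i+\sigma q(u)$, $0\le\sigma\le1$. The velocity field of this isotopy has only an $i$th component. The derivative of this component with respect to the $i$th coordinate is

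$$\frac{\partial q/\partial u_i-1}{1-\sigma+\sigma\,\partial q/\partial u_i}\le0.\tag{A.12}$$

Run these isotopies in succession on disjoint compact subintervals of $(0,\tau)$, using smooth nondecreasing time parameters. We obtain a smooth field $Y(t,u)$ whose flow from time $0$ to time $\tau$ equals $g$ on $B$. At each time, it has at most one nonzero component $Y_i$, and $\partial Y_i/\partial u_i\le0$.

We may assume that $Y$ is bounded. Indeed, compose each component with a bounded smooth nondecreasing function that is the identity on a sufficiently large interval about $0$. This preserves the properties just listed and the trajectories starting in $B$.

Now put

$$W^2(t,u)=\varepsilon\,\chi(u/\rho)\,Y(t,u/\varepsilon).\tag{A.13}$$

Then

$$\frac{\partial W_i^2}{\partial u_i}\le\frac{\varepsilon}{\rho}\,\sup|Y|\,\sup|\nabla\chi|,$$

so (W2) holds for small $\varepsilon>0$. Trajectories starting in $\varepsilon B$ remain within $O(\varepsilon)$ of $u=0$, where the cutoff equals $1$. Hence the flow of $W^2$ sends $\varepsilon v$ to $\varepsilon g(v)$ for $v\in B$.

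The fields $W^1$ and $W^2$ act at different times, so $F^W$ is admissible for $W=W^1+W^2$. For small $\varepsilon$, the trajectory starting at the point $u=\varepsilon v$ of $\Sigma$, with $v\in B$, first returns to $\Sigma$ at

$$\Pi\bigl(\kappa(\varepsilon g(v))\bigr)=\varepsilon Lg(v)=\varepsilon S_b\Psi(v).$$

This proves the theorem, with $\iota(v)=\gamma(0)+\varepsilon(v,0)$. □
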